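# SHARP CONDITIONS ON THE TOLERANCES IN A HYBRID METHOD FOR NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atsushiba and Takahashi proved strong convergence of a hybrid method for commutative nonexpansive semigroups on bounded closed convex subsets of uniformly convex smooth Banach spaces, assuming that its tolerances $t_n\in(0,1)$ tend to $0$. By a counterexample in Hilbert space, we show that their theorem holds for a given sequence $\{t_n\}$ if and only if $\liminf t_n=0$. On compact sets $\liminf t_n<1/2$ suffices, and $1/2$ is best possible. For Cesàro means of lengths $\lceil\exp(n^\alpha)\rceil$ in $L^p[0,1]$, $1<p<\infty$, the critical upper bound for the tolerances is $0$ if $0<\alpha<1/2$ and is $1/2$ if $\alpha\ge1/2$.

*Mathematics Subject Classification.* 47H09, 47H10, 47H20.

*Key words and phrases.* Hybrid method, nonexpansive semigroup, Cesàro mean, strong convergence, counterexample.

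Let $E$ be a uniformly convex and smooth real Banach space with duality mapping $J$, and let $C\subset E$ be nonempty, bounded, closed and convex. The hybrid method of Nakajo and Takahashi [11] finds a fixed point of a nonexpansive mapping in Hilbert space by projecting the initial point onto convex sets which contain all fixed points. Xu [12] and Matsushita and Takahashi [10] adapted it to Banach spaces by taking convex hulls of approximate fixed points. For a commutative nonexpansive semigroup on $C$, Atsushiba and Takahashi [1] considered the scheme

$$\begin{aligned}
&x_1=x\in C,\\
&C_n=\overline{\rm co}\{z\in C:\|z-T_{\mu_n}z\|\le t_n\|x_n-T_{\mu_n}x_n\|\},\\
&D_n=\{z\in C:\langle x_n-z,J(x-x_n)\rangle\ge0\},\\
&x_{n+1}=P_{C_n\cap D_n}x .
\end{aligned}\tag{1}$$

Here $P$ denotes the metric projection, and the $T_{\mu_n}$ are averages of the semigroup with respect to means which are asymptotically invariant in norm. We call the numbers $t_n\in(0,1)$ the tolerances. It is proved in [1, Theorem 2.2] that if $t_n\to0$, then $\{x_n\}$ converges strongly to the common fixed point nearest to $x$. Related schemes were studied by Kimura and Nakajo [9] for families of mappings, and by Dehghan, Gharajelo and Afkhamitaba [5] for non-Lipschitzian mappings.

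Since $t_n$ is a relative tolerance, one may ask whether a small constant would do. We know of no earlier convergence theorem or counterexample for (1) with tolerances bounded away from $0$. We prove the following.

* For every sequence $\{t_n\}\subset(0,1)$ with $\liminf t_n>0$, the scheme fails for some semigroup and some means in Hilbert space. The condition $\liminf t_n=0$, whose sufficiency is a small extension of [1], is therefore exact.
* If $C$ is compact, then $\liminf t_n<1/2$ suffices. The constant is sharp in the plane.
* For Cesàro means of one mapping, the answer depends on their lengths $k_n$. For $k_n=n$, the case of [1, Theorem 3.1], no bound $t_n\le\varepsilon$ ensures convergence. For geometrically growing lengths, $\limsup t_n<1/2$ suffices without compactness. In $L^p[0,1]$, $1<p<\infty$, and for regularly growing lengths, the constant $1/2$ is valid exactly when $\sum(1-k_n/k_{n+1})^2=\infty$, and otherwise no positive constant is valid.

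The convergence proofs rest on theorems of Bruck [4]. The two main counterexamples move a point through infinitely many orthogonal directions by square summable steps. This idea goes back to Genel and Lindenstrauss [7] and Hundal [8].

## 1. Preliminaries

Throughout, $E$ and $C$ are as above, and $d(z,K)$ is the distance from $z$ to $K$. For $U:C\to C$, we call $\|z-Uz\|$ the residual of $z$ and put
$$F_\varepsilon(U)=\{z\in C:\|z-Uz\|\le\varepsilon\},\qquad F(U)=F_0(U).$$
If $U$ is nonexpansive, $y_n\rightharpoonup y$ and $y_n-Uy_n\to0$, then $y\in F(U)$ by Browder's demiclosedness principle [3].

The next lemma is due to Bruck [4]. The uniformity in $U$ is explicit in [6, Theorem 9 and its proof].

**Lemma 1.1.** *For each $\varepsilon>0$ there are $\delta>0$ and $m\in\mathbb N$ such that every nonexpansive $U:C\to C$ satisfies*

(a) $\overline{\rm co}\,F_\delta(U)\subset F_\varepsilon(U)$;

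(b) $\frac1m\sum_{i=0}^{m-1}U^iz\in F_\varepsilon(U)$ *for all $z\in C$.*

We write **(H)** for the hypotheses of [1, Theorem 2.2] other than $t_n\to0$. Thus $S$ is a commutative semigroup, and the mappings $T(s):C\to C$, $s\in S$, are nonexpansive with $T(ss')=T(s)T(s')$. A space $X$ of bounded functions on $S$ contains $1$ and all functions $s\mapsto\langle T(s)z,z^*\rangle$, and is invariant under the translations $\ell_s$. The $\mu_n$ are means on $X$ with $\|\mu_n-\ell_s^*\mu_n\|\to0$ for each $s\in S$.

The nonexpansive mapping $T_\mu:C\to C$ is defined by $\langle T_\mu z,z^*\rangle=\mu(\langle T(\cdot)z,z^*\rangle)$. For a finite mean, that is, a convex combination of point evaluations, $T_\mu$ is the corresponding convex combination of the $T(s)$.

Under (H), the set $F$ of common fixed points is nonempty, closed and convex. The scheme (1) is well defined and $F\subset C_n\cap D_n$; see [1, Lemma 2.1], whose proof does not use $t_n\to0$. We put
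$$r_n=\|x_n-T_{\mu_n}x_n\|.$$

**Lemma 1.2** (see [1, Lemma 1.2]). *Under* (H), *$\sup_{z\in C}\|T_{\mu_n}z-T(s)T_{\mu_n}z\|\to0$ for each $s\in S$.*

Parts (a) and (b) below are standard for hybrid methods.

**Lemma 1.3.** *Under* (H), *the sequence* (1) *has the following properties:*

(a) $x_{n+1}-x_n\to0$;

(b) *if some weak cluster point of $\{x_n\}$ lies in $F$, then $x_n\to P_Fx$;*

(c) *there is $y_n\in\overline{\rm co}\,T_{\mu_n}(C)$ with $\|x_{n+1}-y_n\|\le t_nr_n$.*

*Proof.* The point $x_n$ is the nearest point of $D_n$ to $x$. Hence $\|x-x_n\|$ increases to a limit $\ell\le\|x-P_Fx\|$, and
$$\|x-(x_n+v)/2\|\ge\|x-x_n\|\qquad(v\in D_n).$$
Uniform convexity, with $v=x_{n+1}$, gives (a). In (b), weak lower semicontinuity of the norm gives $\ell=\|x-P_Fx\|$, and we take $v=P_Fx$. For (c), the set of points within distance $t_nr_n$ of $\overline{\rm co}\,T_{\mu_n}(C)$ is closed and convex and contains $F_{t_nr_n}(T_{\mu_n})$. So it contains $C_n$. □

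For a nonexpansive $T:C\to C$, put $A_k=\frac1k\sum_{j=1}^kT^j$. We always let $\{k_n\}$ be a nondecreasing unbounded sequence of positive integers. The *Cesàro scheme* is (1) with $T_{\mu_n}=A_{k_n}$; it satisfies (H) with $S=\mathbb N$. We measure the growth of the lengths by
$$\eta_n=1-\frac{k_n}{k_{n+1}},\qquad \bar\eta_n=\frac1n\sum_{i=1}^n\eta_i .$$

We also use two classical facts. By Hardy's inequality, the arithmetic means of a square summable sequence are square summable. For $1<p<\infty$, the Mazur map $\phi(f)=|f|^{p/2}\operatorname{sgn}f$ from $L^p$ onto $L^2$ has an inverse which is uniformly continuous on bounded sets [2, Section 9.1].

## 2. Strong convergence theorems

We begin with general semigroups.

**Theorem 2.1.** *Assume* (H). *The sequence* (1) *converges strongly to $P_Fx$ in each of the following cases:*

(i) $\liminf t_n=0$;

(ii) *along some subsequence, $x_n$ converges strongly and $t_n$ tends to a number $t<1/2$.*

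*In particular, it converges strongly to $P_Fx$ if $C$ is compact and $\liminf t_n<1/2$.*

*Proof.* Take $y_n$ from Lemma 1.3(c). Lemmas 1.2 and 1.1(a) give $y_n-T(s)y_n\to0$ for each $s$. So all weak cluster points of $\{y_n\}$ lie in $F$. In case (i), one of them is a weak cluster point of $\{x_n\}$, and Lemma 1.3(b) applies.

In case (ii), let $w$ be the limit of the subsequence. Along it we also have $x_{n+1}\to w$, and we may assume that $y_n\rightharpoonup y\in F$. Since $r_n\le2d(x_n,F)$,
$$d(w,F)\le\|w-y\|\le2t\,d(w,F).$$
Thus $w\in F$, and Lemma 1.3(b) applies again. □

For Cesàro means, fast growth of the lengths can replace compactness. We need two lemmas.

**Lemma 2.2.** *For each $\varepsilon>0$ there is $q\ge2$ such that $\overline{\rm co}\,A_l(C)\subset F_\varepsilon(A_k)$ whenever $l\ge qk$.*

*Proof.* Let $\Delta=\operatorname{diam}C$. By Lemma 1.1(a), choose $\delta$ for $\varepsilon$ and $\delta'$ for $\delta/2$. By Lemma 1.1(b), choose $m$ for $\delta'$. Put $q=\max\{2,4m\Delta/\delta\}$.

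Let $1\le j\le k$ and $z\in C$. The point
$$y=\frac1l\sum_{s=1}^l\frac1m\sum_{i=0}^{m-1}T^{ij+s}z$$
lies in ${\rm co}\,F_{\delta'}(T^j)\subset F_{\delta/2}(T^j)$. Since $\|A_lTv-A_lv\|\le\Delta/l$ for all $v\in C$, we have $\|y-A_lz\|\le mk\Delta/l\le\delta/4$. So $A_lz\in F_\delta(T^j)$. Hence $\overline{\rm co}\,A_l(C)\subset F_\varepsilon(T^j)$ for $j=1,\dots,k$, and we average over $j$. □

**Lemma 2.3.** *Assume* (H), *and let $E$ be an $L^p$ space, $1<p<\infty$. Then*
$$\sum_n\|\phi(x-x_{n+1})-\phi(x-x_n)\|_2^2<\infty .$$

*Proof.* There is $c_p>0$ such that, for all real $a,b$,
$$|b|^p-|a|^p-p|a|^{p-1}(\operatorname{sgn}a)(b-a)\ge c_p(\phi(b)-\phi(a))^2 .$$
Indeed, the case $a=0$ is clear, and otherwise homogeneity reduces it to $a=1$. The quotient of the left side by $(\phi(b)-1)^2$ is then continuous and positive for $b\ne1$, with positive limits at $1$ and $\pm\infty$.

Put $f_n=x-x_n$. Since $x_{n+1}\in D_n$, we have $\int|f_n|^{p-1}(\operatorname{sgn}f_n)(f_{n+1}-f_n)\ge0$. Therefore
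$$c_p\|\phi(f_{n+1})-\phi(f_n)\|_2^2\le\|f_{n+1}\|^p-\|f_n\|^p,$$
and we sum over $n$. □

**Theorem 2.4.** *Let $T:C\to C$ be nonexpansive and let $\limsup t_n<1/2$. The Cesàro scheme converges strongly to $P_{F(T)}x$ in each of the following cases:*

(i) $\limsup\bar\eta_n>0$;

(ii) *$E$ is an $L^p$ space, $1<p<\infty$, and $\sum\bar\eta_n^2=\infty$.*

*Proof.* Suppose that the conclusion fails. If $r_n\to0$ along a subsequence, then $x_n-Tx_n\to0$ along it by Lemma 1.2, and Lemma 1.3(b) gives convergence. So there are $\rho>0$ and $t<1/2$ with $r_n\ge\rho$ and $t_n\le t$ for large $n$.

Put $\varepsilon=(1-2t)\rho/10$, take $q$ from Lemma 2.2, and take $M\in\mathbb N$ with $(2t)^M\operatorname{diam}C<\rho/2$. Choose $n_0$ such that $r_n\ge\rho$, $t_n\le t$ and $\|x_{n+1}-x_n\|\le\varepsilon$ for $n\ge n_0$. Let $n_{s+1}$ be the least $n$ with $k_n\ge qk_{n_s}$. Since $\eta_i\le\min\{1,\log(k_{i+1}/k_i)\}$,
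$$\sum_{n_s\le i<n_{s+1}}\eta_i\le1+\log q .\tag{2}$$

Let $i=n_s$ and $j=n_{s+1}$. The point $y_j$ of Lemma 1.3(c) lies in $F_\varepsilon(A_{k_i})$. Hence
$$r_i\le\varepsilon+2\|x_i-y_j\|\le3\varepsilon+2\|x_i-x_j\|+2t\,r_j .$$
Suppose that $\|x_{n_s}-x_{n_{s+1}}\|\le\varepsilon$ for $M$ consecutive values of $s$. Iteration then gives, for the first of them,
$$r_{n_s}\le\frac{5\varepsilon}{1-2t}+(2t)^M\operatorname{diam}C<\rho,$$
which is impossible. So $\|x_{n_s}-x_{n_{s+1}}\|>\varepsilon$ for at least one of any $M$ consecutive values of $s$.

Put $\xi_i=\|x_{i+1}-x_i\|$ in case (i), and $\xi_i=\|\phi(x-x_{i+1})-\phi(x-x_i)\|_2$ in case (ii). The sums of $\xi_i$ over the intervals $n_{sM}\le i<n_{(s+1)M}$ have a positive lower bound; in case (ii) this uses the uniform continuity of $\phi^{-1}$. By (2), there is a constant $c$ with
$$\bar\eta_n\le\frac cn\Big(1+\sum_{i=1}^n\xi_i\Big)\qquad(n\in\mathbb N).$$
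In case (i), $\xi_i\to0$ gives $\bar\eta_n\to0$. In case (ii), Lemma 2.3 and Hardy's inequality give $\sum\bar\eta_n^2<\infty$. Both are contradictions. □

## 3. Counterexamples

We first show that $1/2$ cannot be increased.

**Lemma 3.1.** *Let $1/2<t<1$. There are a rectangle $C$ in the Euclidean plane, a nonexpansive $T:C\to C$ with $T^2=T$, and $x\in C\setminus F(T)$ such that $x\in{\rm co}\,F_{t\|x-Tx\|}(T)$.*

*Proof.* Take $b>1$ so large that $c=\sqrt{b^2-1}$ satisfies $1+(b-c)^2\le4t^2$. Let $K$ be the triangle with vertices $(-1,0)$ and $(0,\pm c)$. Define $T$ to be the identity on $K$, and put
$$T(1,0)=(-1,0),\qquad T(1,\pm b)=(0,\pm c).$$
This does not increase distances to points of $K\subset[-1,0]\times[-c,c]$. Nor does it increase distances among the three points, because $1+c^2=b^2$.

Extend $T$ nonexpansively to $C=[-1,1]\times[-b,b]$ by Kirszbraun's theorem, and compose it with $P_K$. Then $T^2=T$. The point $x=(1,0)$ has residual $2$, and it is the midpoint of the points $(1,\pm b)$, whose residuals are at most $2t$. □

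For this mapping $A_k=T$, so every Cesàro scheme with all $t_n\ge t$ stays at $x$. If only $t_n\ge t$ for $n\ge n_0$, take $S=\{I,T\}$, with $T_{\mu_n}=I$ for $n<n_0$ and $T_{\mu_n}=T$ for $n\ge n_0$. Then (H) holds, and again $x_n=x$ for all $n$.

The other two examples lie in the Hilbert space $H=\mathbb R\oplus\ell^2\oplus\ell^2$. We write its points as $z=(a,w)=(a,h,u)$. We call $a$ the *height* and $(h_m,u_m)$ the $m$-th *block* of $z$, and we denote the unit vectors of $\ell^2$ by $e_m$. The initial point will be $x=(R,0,0)$ with $R$ large. Put
$$G(v)=\{z\in H:\langle v-z,x-v\rangle\ge0\},$$
so that (1) reads $x_{n+1}=P_{C_n\cap G(x_n)}x$.

Let $K$ be a closed convex set meeting $G(v)$, and let $\Pi$ be an orthogonal projection with $\Pi x=x$, $\Pi v=v$ and $\Pi K\subset K$. Then $\Pi$ maps $K\cap G(v)$ into itself without increasing distances to $x$. Hence
$$P_{K\cap G(v)}x=P_{\Pi K\cap G(v)}x .\tag{3}$$

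The next lemma shows that slowly moving sets do not force the height down.

**Lemma 3.2.** *Let $0<\alpha<\alpha'$, and let $K_1,K_2,\dots$ be closed convex subsets of $H$ with bounded union. Assume that each $K_n$ contains $0$ and a point $v_n$ of height $\alpha'$, and that the numbers $\zeta_n=\sup_{z\in K_n}d(z,K_{n+1})$ are square summable. Then, for every sufficiently large $R$, all terms of the sequence*
$$z_1=x=(R,0,0),\qquad z_{n+1}=P_{K_n\cap G(z_n)}x$$
*have height at least $\alpha$.*

*Proof.* By induction $0\in K_n\cap G(z_n)$, so the sequence is well defined. Let $\Delta$ be the diameter of $\bigcup K_n$, and put
$$\gamma=\frac{\alpha+\alpha'}2,\qquad\vartheta=\frac12\min\{\alpha,\alpha'-\gamma\},\qquad c=1+\frac{2\Delta}\vartheta .$$
Let $R>2\Delta$ be so large that $\Delta^2/(R-\Delta)\le\vartheta$ and
$$(R-\gamma)^2+2\Delta^2+c^2\sum_{i=1}^\infty\zeta_i^2\le(R-\alpha)^2 .$$
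Write $z_n=(a_n,w_n)$ and $d_n=\|x-z_n\|$. We prove by induction that
$$d_n^2\le(R-\gamma)^2+2\Delta^2+c^2\sum_{i\le n-2}\zeta_i^2\qquad(n\ge2),\tag{4}$$
which implies $a_n\ge\alpha$. Note that $\|x-v_n\|^2\le(R-\gamma)^2+\Delta^2$. Since $G(z_1)=H$, this gives (4) for $n=2$.

Assume (4) for some $n\ge2$. We have $G(z_n)=\{g\le0\}$, where
$$g(a,w)=a-a_n-\frac{\langle w-w_n,w_n\rangle}{R-a_n}.$$
The affine function $g$ is $2$-Lipschitz, and $|g(a,w)-(a-a_n)|\le\vartheta$ on $K_n$. If $z\in K_n$ and $g(z)=0$, then by orthogonality
$$d_{n+1}^2\le\|x-z\|^2=d_n^2+\|z-z_n\|^2 .\tag{5}$$

Suppose first that $a_n>\gamma$, so that $d_n^2\le(R-\gamma)^2+\Delta^2$. Either $v_n\in G(z_n)$, or the segment $[0,v_n]$ contains a zero of $g$ and (5) applies. In both cases $d_{n+1}^2\le(R-\gamma)^2+2\Delta^2$.

Suppose next that $\alpha\le a_n\le\gamma$. Then $g(0)\le-\vartheta$ and $g(v_n)\ge\vartheta$. Take $z'\in K_n$ with $\|z'-z_n\|\le\zeta_{n-1}$, so that $|g(z')|\le2\zeta_{n-1}$. One of the segments $[z',0]$ and $[z',v_n]$ contains a zero $z$ of $g$ with $\|z-z'\|\le2\Delta\zeta_{n-1}/\vartheta$. By (5), $d_{n+1}^2\le d_n^2+c^2\zeta_{n-1}^2$. This proves (4) for $n+1$. □

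For parameters $b>0$ and $0<\sigma<1$, both examples use the closed convex set
$$\Omega=\{(h,u):h_m\ge0\text{ for all }m,\ \|h\|\le b,\ \|u\|\le b/\sigma\}$$
and the following mapping of a single block:
$$N(h_m,u_m)=\big(\min\{h_m,\sigma|u_m|\},\,(1-\sigma^2)u_m\big).$$
It is positively homogeneous. It is nonexpansive because $\sigma^2+(1-\sigma^2)^2\le1$. It moves the points $(h_m,\pm h_m/\sigma)$ by only $\sigma h_m$, but it moves their midpoint by $h_m$.

We shall arrange that a point with large height and small residual must have a large coordinate $h_m$. The scheme selects a point with $u=0$, whose residual is then large. So a small relative tolerance gives an absolute tolerance which does not tend to $0$.

**Theorem 3.3.** *Assume that $\sum\eta_n^2<\infty$, and let $0<\varepsilon<1/2$. There are a bounded closed convex set $C\subset H$, a nonexpansive $T:C\to C$, a point $x\in C$ and tolerances $t_n\in(0,\varepsilon]$ such that the Cesàro scheme has no weak cluster point in $F(T)$ and no strongly convergent subsequence.*

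*Proof.* For an integer $\nu\ge11$, put
$$b=2^\nu,\quad\sigma=b^{-2},\quad\beta=1000/b<1/2,\quad\delta_m=2^{-m},\quad\gamma_m=\min\{1,\delta_m/\sigma\}.$$
Fix $\nu$ so large that
$$\frac{0.4\,\beta^{-1/2}-4}{6\nu}\ge\frac1\varepsilon .\tag{6}$$
Let $C=[-1,R]\times\Omega$, where $R\ge1/\varepsilon$ will be chosen last.

*Step 1. The mapping.* Define
$$V(a,h,u)=\Big(-\min\{|a|,1\}\exp\Big(-\beta\sum_m\delta_mh_m^2\Big),\ ((1-\delta_m)h_m)_m,\ u\Big).$$
The function $(s,y)\mapsto se^{-y^2/2}$ is $1$-Lipschitz on $[0,1]\times\mathbb R$, since its squared gradient norm is $(1+s^2y^2)e^{-y^2}\le1$. Apply this with $y=(2\beta\sum\delta_mh_m^2)^{1/2}$. The squared difference of the heights of $Vz$ and $Vz'$ is then at most $(a-a')^2+\sum\delta_m(h_m-h_m')^2$. As $\delta_m+(1-\delta_m)^2\le1$, the mapping $V$ is nonexpansive.

Let $W$ keep the height and apply $(1-\gamma_m)I+\gamma_mN$ to the $m$-th block, for every $m$. Then $T=WV$ is a nonexpansive mapping of $C$ into $[-1,0]\times\Omega$, and it commutes with the reflection $u\mapsto-u$. For $j\ge1$,
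$$T^j(a,w)=\big(-\min\{|a|,1\}e^{-g_j(w)},\,w^{(j)}\big),\qquad g_j(w)=\beta\sum_{i=0}^{j-1}\sum_m\delta_m\big(h_m^{(i)}\big)^2 .$$
Here $w^{(0)}=w$, and $w^{(j)}=(h^{(j)},u^{(j)})$ is a positively homogeneous function of $w$ alone. We have $0\le h_m^{(j)}\le(1-\delta_m)^jh_m$. If $u=0$, then also $h_m^{(j)}\le(1-\gamma_m)^jh_m$.

Put $p_k(w)=\frac1k\sum_{j=1}^ke^{-g_j(w)}$. For $|a|\le1$,
$$z-A_kz=\Big(a+|a|p_k(w),\ w-\frac1k\sum_{j=1}^kw^{(j)}\Big).\tag{7}$$
The sets $K(k)=\overline{\rm co}\,F_1(A_k)$ contain $0$, lie in $[-1,1]\times\Omega$, and do not depend on $R$. Let $\Delta$ be the diameter of $[-1,1]\times\Omega$.

*Step 2. Each $K(k)$ contains a point of height $0.9$.* Choose $m$ with $1/20<k\delta_mb\le1/10$, and put $w=(be_m,(b/\sigma)e_m)$. Since $\sigma\gamma_m\le\delta_m$, induction gives
$$h_m^{(j)}=b(1-\delta_m)^j\le b(1-\sigma^2\gamma_m)^j=\sigma u_m^{(j)} .$$
For $j\le k$ it follows that $\|w-w^{(j)}\|\le2k\delta_mb\le1/5$ and $(h_m^{(j)})^2\ge b^2/2$. So $g_j(w)\ge\beta j\delta_mb^2/2\ge25j/k$, and hence $p_k(w)\le1/25$. By (7), the squared residual of $(0.9,w)$ is at most $(0.9\cdot1.04)^2+0.04<1$.

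*Step 3. If $z=(a,h,0)\in K(k)$, $a\ge0.7$ and $l\ge k$, then $\|z-A_lz\|\ge1/\varepsilon$.* We use the estimate
$$\frac1k\sum_{j=1}^k(1-\delta)^j\le\int_0^1e^{-s}\,ds<\frac23\qquad(1/k\le\delta\le1).\tag{8}$$
The set $I_k=\{m:\sigma\le k\delta_m<1\}$ has at most $2\nu$ elements. Put $s(h)=\sum_{m\in I_k}h_m$.

First consider any $(a,h,u)\in F_1(A_k)$. By (8), the sum of $h_m^2$ over the indices with $k\delta_m\ge1$ is at most $9$. Hence, for $j\le k$,
$$g_j(w)\le\beta\sum_m\min\{1,k\delta_m\}h_m^2\le\beta\big(9+s(h)^2+\sigma b^2\big)\le\beta(4+s(h))^2 .$$
Since $1-e^{-g}\le\sqrt g$, we get $1-p_k(w)\le\sqrt\beta\,(4+s(h))$. If $a\ge0$, then $a(1+p_k(w))\le1$ by (7), and so
$$2a\le1+\sqrt\beta\,(4+s(h)).$$
This is trivial for $a<0$. Being a continuous affine inequality, it holds on all of $K(k)$.

For the point $z$ in the claim, this inequality and (6) give $m\in I_k$ with $h_m\ge3/\varepsilon$. We have $l\gamma_m\ge1$ and $u=0$. So (8) yields $\|z-A_lz\|\ge h_m/3\ge1/\varepsilon$.

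*Step 4. If $z\in K(k)$ and $l\ge k$, then $d(z,K(l))\le4\Delta^2(1-k/l)$.* The distance function is convex and continuous, so we may assume that $z=(a,w)\in F_1(A_k)$. Put $\rho=\|z-A_lz\|$. Since $\|A_kz-A_lz\|\le\Delta(1-k/l)$, we have $\rho\le1+\Delta(1-k/l)$. We may assume that $\rho>1$. Put
$$\lambda=2\log\rho,\qquad z'=(e^{-2\lambda}a,\,e^{-\lambda}w).$$
We have $g_j(e^{-\lambda}w)=e^{-2\lambda}g_j(w)$. Differentiating in $\lambda$ and using $2se^{-s}\le1$ for $s\ge0$, we get $|p_l(e^{-\lambda}w)-p_l(w)|\le\lambda$.

Let $\rho_1,\rho_2$ be the norms of the two components of $z-A_lz$ in (7). As $(\rho_1+\lambda)^2\le(1+\lambda)(\rho_1^2+\lambda)$,
$$\|z'-A_lz'\|^2\le e^{-4\lambda}(\rho_1+\lambda)^2+e^{-2\lambda}\rho_2^2\le e^{-2\lambda}(\rho^2+\lambda)\le e^{-\lambda}\rho^2=1 .$$
Thus $z'\in K(l)$, and $\|z-z'\|\le2\lambda\Delta\le4\Delta^2(1-k/l)$.

*Step 5. The sequence.* By Steps 2 and 4, Lemma 3.2 applies to $K_n=K(k_n)$ with $\alpha=0.7$ and $\alpha'=0.9$. Fix $R$ accordingly, and let $\{z_n\}$ be the resulting sequence. The sets $K_n$ are invariant under $u\mapsto-u$, so (3) shows inductively that every $z_n$ has $u=0$.

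Step 3 gives $\|z_n-A_{k_n}z_n\|\ge1/\varepsilon$ for $n\ge2$, and for $n=1$ this residual is $R+1$. Put
$$t_n=\|z_n-A_{k_n}z_n\|^{-1}\in(0,\varepsilon].$$
By induction, the Cesàro scheme has $x_n=z_n$ and $C_n=K_n$. Its weak cluster points have height at least $0.7$, whereas fixed points have height at most $0$. By Theorem 2.1(ii), no subsequence converges strongly. □

In Theorem 3.3 the means are prescribed and the tolerances are chosen. We now prescribe the tolerances and choose the means. The means will have a parameter which changes the residual of $x_n$ without changing the relevant section of $\overline{\rm co}\,F_1(T_{\mu_n})$.

**Theorem 3.4.** *Let $\{t_n\}\subset(0,1)$ satisfy $\liminf t_n>0$. There are data satisfying* (H), *with $E$ a separable Hilbert space, $S$ countable, $X$ the space of all bounded functions and each $\mu_n$ a finite mean, and a point $x\in C$, such that the sequence* (1) *has no weak cluster point in $F$.*

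*Proof.* If $t_n>3/5$ for all large $n$, we use the remark after Lemma 3.1. So assume that $t_n\le3/5$ infinitely often. Put
$$t=\inf t_n\in(0,3/5],\qquad\kappa=t/50,\qquad\sigma=\kappa^2,\qquad b=1/(4\kappa).$$
Let $C=[0,R]\times\Omega$, where $R\ge5/3$ will be chosen last.

*Step 1. The semigroup.* Put
$$f(a)=\max\{0,\min\{a,1/2-a\}\},\qquad Q_0(a,w)=(f(a),w).$$
Let $P_i$ be the metric projection of $H$ onto the half-space $\{a\ge\kappa h_i\}$. It adds $c=(\kappa h_i-a)^+/(1+\sigma)$ to $a$ and subtracts $\kappa c$ from $h_i$. Thus $Q_m=P_m\cdots P_1Q_0$ is a nonexpansive retraction of $C$ onto
$$M_m=\{z\in C:a\le1/4,\ \kappa h_i\le a\text{ for }i\le m\}.$$

Let $N_i,Z_i,O_i$ change only the $i$-th block, replacing it by $N(h_i,u_i)$, $(0,u_i)$ and $(0,0)$, respectively. These nonexpansive mappings commute with each other on $C$, preserve every $M_m$, and commute with $P_j$ for $j\ne i$.

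Let $S$ consist of all mappings $\Gamma Q_m$, where $m\ge0$ and $\Gamma$ is a finite, possibly empty, product of the $N_i,Z_i,O_i$ with $i\le m$. For $m\le m'$, the properties just listed give
$$(\Gamma Q_m)(\Gamma'Q_{m'})=\Gamma\Gamma'Q_{m'}=(\Gamma'Q_{m'})(\Gamma Q_m).\tag{9}$$
So $S$ is a countable commutative semigroup of nonexpansive mappings of $C$. Its common fixed points have height at most $1/4$.

*Step 2. The averages.* For $\sigma\le\omega\le1$ and $0\le\lambda\le1-\omega$, put $\chi=(1-\lambda)\sigma^2$ and
$$Y_i(\omega,\lambda)=(1-\omega-\lambda)I+\lambda N_i+(\omega-\chi)Z_i+\chi O_i .$$
This convex combination replaces the $i$-th block by
$$\big((1-\omega)h_i-\lambda(h_i-\sigma|u_i|)^+,\ (1-\sigma^2)u_i\big).$$

Fix $m\ge1$ and $\omega\in[\sigma,1]$. Put $\omega_i=1$ for $i<m$, $\omega_m=\omega$, $\omega_{m+1}=\sigma$, and $\omega_i=0$ for $i>m+1$. Call $i\in\{m,m+1\}$ *adjustable* if $\omega_i\le1/2$. For $\lambda\in[\sigma,1/2]$, let $\lambda_i=\lambda$ if $i$ is adjustable, and $\lambda_i=\min\{\sigma,1-\omega_i\}$ otherwise. Define
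$$U^\lambda_{m,\omega}=O_1\cdots O_{m-1}\,Y_m(\omega_m,\lambda_m)\,Y_{m+1}(\omega_{m+1},\lambda_{m+1})\,Q_{m+1}.$$
The factors to the left of $Q_{m+1}$ act on different blocks. Hence $U^\lambda_{m,\omega}=T_\mu$ for a finite mean $\mu$ carried by elements which contain the factor $O_1\cdots O_{m-1}$. By (9),
$$\ell_s^*\mu=\mu\qquad\text{for }s=\Gamma Q_k\in S\text{ with }k<m.\tag{10}$$

Write $Q_{m+1}z=(\tilde a,\tilde h,u)$. Then $\tilde a$ and $\tilde h$ do not depend on $u$, and
$$0\le\tilde a\le\tfrac14,\qquad\tilde a\le\max\{f(a),\kappa h_1,\dots,\kappa h_{m+1}\},\qquad0\le h_i-\tilde h_i\le\sigma b=\kappa/4 .$$
The vector $z-U^\lambda_{m,\omega}z$ has height $a-\tilde a$. Its $i$-th block is $(h_i,u_i)$ for $i<m$, is zero for $i>m+1$, and is
$$\big(h_i-(1-\omega_i)\tilde h_i+\lambda_i(\tilde h_i-\sigma|u_i|)^+,\ \sigma^2u_i\big)\qquad(i=m,m+1).\tag{11}$$
In particular, the first entry of each block is at least $\omega_ih_i$. Points of $F_1(U^\lambda_{m,\omega})$ have height at most $5/4$, so this set does not depend on $R$.

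*Step 3. The sections.* Let $\Pi_m$ be the orthogonal projection which sets $u$, and all $h_i$ with $i>m+1$, equal to $0$. The residual is unchanged when these $h_i$ are set to $0$ or $u$ is replaced by $-u$. Hence $\Pi_m$ maps $\overline{\rm co}\,F_1(U^\lambda_{m,\omega})$ onto its subset
$$K_{m,\omega}=\overline{\rm co}\,\Pi_mF_1(U^\lambda_{m,\omega}).$$

We claim that $K_{m,\omega}$ does not depend on $\lambda$. Given $z\in F_1(U^\lambda_{m,\omega})$, replace $u_i$ by $\tilde h_i/\sigma$ for adjustable $i$, and by $\min\{|u_i|,\tilde h_i/\sigma\}$ for all other $i$. The new point lies in $C$, has the same image under $\Pi_m$, and has a residual independent of $\lambda$.

It remains to check that the residual has not increased. This is clear unless $i$ is adjustable and $v=\sigma|u_i|<\tilde h_i$. In that case, since $\omega_i,\lambda_i\ge\sigma$, the square of the first entry of (11) decreases by at least $2\sigma^2\tilde h_i(\tilde h_i-v)$. The square of the second increases by $\sigma^2(\tilde h_i^2-v^2)$, which is no larger. The claim follows.

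*Step 4. Four properties of the sections.*

(A) *$K_{m,\omega}$ contains $0$ and a point of height $1.2$.*

The origin is a common fixed point. For $z=(1.2,\,be_{m+1},\,(b/\sigma)e_{m+1})$ we have $\tilde a=1/(4+4\sigma)$. By (11), its residual is at most $0.95+\sigma/4+3\sigma b<1$.

(B) *Every $z\in K_{m,\omega}$ satisfies $a\le1+\kappa(1+h_m+h_{m+1})$ and $\|z-U^\sigma_{m,\omega}z\|\le1.6$.*

It suffices to prove the first inequality for $z\in F_1(U^\sigma_{m,\omega})$ with $a>1$. There it follows from $f(a)=0$, $a\le1+\tilde a$, and $h_i\le1$ for $i<m$. For the second, put $\Lambda z=(a,(\omega_ih_i)_i)$. By (11), for every $z\in C$ the $(a,h)$-part of $z-U^\sigma_{m,\omega}z$ differs from $\Lambda z$ by at most $1/4+4\sigma b<0.3$. So $\|\Lambda z\|\le1.3$ on $F_1(U^\sigma_{m,\omega})$, and hence on $K_{m,\omega}$. Since $u=0$ on $K_{m,\omega}$, the residual there is at most $1.6$.

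(C) *Let $\sigma\le\omega\le\omega'\le1$ and $s=4b(\omega'-\omega)\le1$. Then $\|U^\sigma_{m,\omega}z-U^\sigma_{m,\omega'}z\|\le s/2$ on $C$, and $(1-s)K_{m,\omega}\subset K_{m,\omega'}$.*

The first assertion follows from (11). The mapping $U'=U^\sigma_{m,\omega'}$ is $Q_0$ followed by a positively homogeneous nonexpansive mapping, and $|f((1-s)a)-(1-s)f(a)|\le s/2$. So for $z\in F_1(U^\sigma_{m,\omega})$,
$$\|(1-s)z-U'((1-s)z)\|\le(1-s)(1+s/2)+s/2\le1 .$$

(D) *$K_{m,1}\subset K_{m+1,\sigma}$, and $U^\sigma_{m,1}=U^\sigma_{m+1,\sigma}$ on $K_{m,1}$.*

The two mappings agree at every point with $u_i=0$ for $i\ne m+1$ and $h_i=0$ for $i>m+1$. Setting these coordinates of a point to $0$ does not change its image under $\Pi_m$ or increase its residual for $U^\sigma_{m,1}$. This gives both assertions.

*Step 5. Adjusting the residual.* Fix an integer $M\ge40b$. For each $m$, divide $[\sigma,1]$ into $2^mM$ equal parts. List the pairs $(m,\omega)$, with $\omega$ a division point or an endpoint, in lexicographic order. Write $K_j$ and $U_j^\lambda$ for the objects belonging to the $j$-th pair.

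By (C) and (D), the pairs with a given $m$ contribute $O(2^{-m})$ to the sum $\sum\zeta_j^2$ of Lemma 3.2. By (A), that lemma applies with $\alpha=1.1$ and $\alpha'=1.2$. For large $R$ we obtain a sequence $\{z_j\}$ of height at least $1.1$, with $z_{j+1}\in K_j$. We claim that
$$\|z_{j+1}-U^\sigma_{j'}z_{j+1}\|<\frac53,\qquad\|z_{j+1}-U^{1/2}_{j'}z_{j+1}\|\ge\frac1t\qquad(j'=j,\,j+1).\tag{12}$$

By (B), (C) and (D), the first residual is at most $1.6+1/40<5/3$. Let $(m,\omega)$ be the $j$-th pair and write $z_{j+1}=(a,h,0)$. By (B), $h_m+h_{m+1}\ge5/t-1$. So $h_i\ge2/t\ge10/3$ for some $i\in\{m,m+1\}$. The number $\omega_i$ of the $j'$-th pair satisfies $\omega_ih_i<5/3$, so $i$ is adjustable for that pair. With $\lambda=1/2$ and $u=0$, the first entry of (11) is at least $h_i/2\ge1/t$. This proves (12).

*Step 6. The choice of the means.* Take $n_0$ with $t_{n_0}\le3/5$, so large that $R=(t_1\cdots t_{n_0})^{-1}$ is admissible in Step 5. Let $x=(R,0,0)$.

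For $n<n_0$, let $T_{\mu_n}=Q_0$. By induction,
$$x_n=\big((t_n\cdots t_{n_0})^{-1},0,0\big)\qquad(n\le n_0).$$
Let $T_{\mu_{n_0}}=U_1^\sigma$. This mapping sends $x_{n_0}$ to $0$, so $t_{n_0}r_{n_0}=1$. Points of $C_{n_0}$ have height at most $5/4<1/t_{n_0}$, so $C_{n_0}\subset D_{n_0}$. By (3), $x_{n_0+1}=P_{K_1}x=z_2$.

Suppose now that $n>n_0$ and $x_n=z_{j+1}$.

* If $t_n>3/5$, let $T_{\mu_n}=U_j^{1/2}$. By (12), $t_nr_n\ge1$. So $x_n\in K_j\subset C_n$, and $x_{n+1}=x_n$.
* If $t_n\le3/5$, then $5/3\le1/t_n\le1/t$. By (12) and continuity in $\lambda$, we can choose $T_{\mu_n}=U^\lambda_{j+1}$ with $t_nr_n=1$. By Step 3 and (3), $x_{n+1}=P_{K_{j+1}\cap G(z_{j+1})}x=z_{j+2}$.

The second case occurs infinitely often, so the index $m$ of $\mu_n$ tends to infinity. By (10), for each $s\in S$ we have $\ell_s^*\mu_n=\mu_n$ for all large $n$. Thus (H) holds. Every $x_n$ has height at least $1.1$, whereas common fixed points have height at most $1/4$. □

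## 4. Applications

Theorems 2.1(i) and 3.4 determine the tolerances for which [1, Theorem 2.2] is true.

**Theorem 4.1.** *Let $\{t_n\}\subset(0,1)$. The scheme* (1) *converges strongly to $P_Fx$ for all data satisfying* (H) *and all $x\in C$ if and only if $\liminf t_n=0$. The same equivalence holds if only Hilbert spaces are admitted. In particular, no constant tolerance suffices.*

Theorem 2.1(ii) and the remark after Lemma 3.1 give the corresponding result for compact sets.

**Theorem 4.2.** *Let $\{t_n\}\subset(0,1)$. If $\liminf t_n<1/2$, then* (1) *converges strongly to $P_Fx$ whenever* (H) *holds and $C$ is compact. If $\liminf t_n>1/2$, this fails for some compact $C$ in the Euclidean plane.*

For given $E$ and $\{k_n\}$, let $\theta$ be the supremum of all $t\in[0,1)$ with the following property: the Cesàro scheme converges strongly to $P_{F(T)}x$ for every bounded closed convex $C\subset E$, every nonexpansive $T:C\to C$, every $x\in C$ and every $\{t_n\}\subset(0,t]$.

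**Theorem 4.3.** *Let $E$ be an infinite-dimensional Hilbert space or $L^p[0,1]$, $1<p<\infty$. Then $\theta=0$ if $\sum\eta_n^2<\infty$, and $\theta=1/2$ if $\sum\bar\eta_n^2=\infty$. In particular, suppose that the lengths grow regularly, in the sense that $\{\eta_n\}$ differs from a nonnegative nonincreasing sequence by a square summable one. Then*
$$\theta=\begin{cases}0&\text{if }\sum(1-k_n/k_{n+1})^2<\infty,\\[2pt]1/2&\text{if }\sum(1-k_n/k_{n+1})^2=\infty.\end{cases}$$

*Proof.* The space $E$ contains an isometric copy of $\ell^2$; in $L^p[0,1]$ one is spanned by independent Gaussian variables. The scheme depends only on the norm of the closed linear span of $C$. So Lemma 3.1 gives $\theta\le1/2$, and Theorems 3.3 and 2.4(ii) give the first assertion.

Now let $\eta_n=\eta_n'+\xi_n$, where $\{\eta_n'\}$ is nonnegative and nonincreasing and $\{\xi_n\}\in\ell^2$. Then $\bar\eta_n\ge\eta_n'-\frac1n\sum_{i\le n}|\xi_i|$. By Hardy's inequality, $\sum\eta_n^2=\infty$ implies $\sum\bar\eta_n^2=\infty$. □

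**Theorem 4.4.** *Let $E$ be as in Theorem 4.3. If $k_n=n$, then $\theta=0$. If $k_n=\lceil\exp(n^\alpha)\rceil$, then $\theta=0$ for $0<\alpha<1/2$ and $\theta=1/2$ for $\alpha\ge1/2$.*

*Proof.* For $k_n=n$ we have $\eta_n=1/(n+1)$. In the second case, $\eta_n\sim\alpha n^{\alpha-1}$ and $\bar\eta_n\sim n^{\alpha-1}$ if $\alpha<1$, while $\eta_n$ has a positive limit if $\alpha\ge1$. Apply Theorem 4.3. □

We have not decided the behaviour at the endpoint $1/2$, nor the value of $\theta$ for irregular lengths satisfying neither condition of Theorem 4.3. The tolerances in Theorem 3.3 depend on $n$, so failure for arbitrarily small constant tolerances is proved here for general semigroups, but not for Cesàro means.
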